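\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\phiint}{\phi_{int}}
\newcommand{\phiext}{\phi_{ext}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfi}{erfi}

\begin{document}

\title{Exact error probabilities of binary and box $\ell_1$ optimization\\ -- a linear programming proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic \cite{StFin} gave exact finite dimensional formulas for the probability that $\ell_1$ minimization over the unit cube fails to recover a binary, or a box-constrained, sparse vector from Gaussian measurements. His derivation starts from the conic Crofton formula, whose standard proofs go through the kinematic formula and the Gauss--Bonnet theorem. We give a short proof that assumes none of these. Let $p_m$ be the error probability with $m$ measurements. We compute in two ways the probability that an auxiliary linear program with $l$ equations has a maximizer. A sign symmetry gives $(p_{l-1}-p_{l+1})/2$, and the optimality conditions give an explicit sum over sets of tight constraints. Both formulas follow by telescoping. The proof also shows that two summation limits in the printed box formula must be corrected.
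\end{abstract}

\noindent{\bf Index Terms: Binary and box $\ell_1$; exact recovery probability; random linear programs; internal and external angles.}

\section{Introduction}
\label{sec:intro}

Let $A$ be a real $m\times n$ matrix with $m\le n$, let $\tilde x\in[0,1]^n$, and put $y=A\tilde x$. The task is to pick out $\tilde x$ among the solutions of $Ax=y$. We call $\tilde x$ \emph{binary $k$-sparse} if $k$ of its entries are ones and the rest are zeros. We call it \emph{box-constrained $k$-sparse} if $k$ of its entries lie in $(0,1)$, some number $k_\mu$ are ones, and the rest are zeros. The combinatorial recovery problems ask, respectively, for the binary solution with the fewest ones and for the solution in the cube with the fewest entries in $(0,1)$. Both are relaxed to
\begin{equation}\label{eq:l1}
\min\ \|x\|_1\qquad\text{subject to}\qquad Ax=y,\quad x\in[0,1]^n .
\end{equation}

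Let $A$ have independent standard normal entries, and let $p_{err}$ be the probability that $\tilde x$ is not the unique solution of \eqref{eq:l1}. This event depends only on $\ker A$, so the results hold equally for any $A$ whose null space is a uniformly distributed subspace of codimension $m$. Following \cite{StFin}, we regard $\tilde x$ as the solution of the combinatorial problem.\footnote{It is almost surely the only one if $m\ge1$ in the binary case and if $m>k$ in the box case. Indeed, a competitor differs from $\tilde x$ by a vector from one of finitely many fixed subspaces of dimension at most $1$, respectively $k+1$, and $\ker A$ almost surely meets these only at the origin.}

The phase transition of \eqref{eq:l1} for binary vectors was located in \cite{StISIT}, and large deviations for both kinds of vectors were obtained in \cite{StAsym}. Our subject is the exact value of $p_{err}$, given in \cite[Theorems 2 and 4]{StFin}. The proof there follows \cite{StReg} and has two parts. The first is the conic Crofton formula, which is quoted. It expresses the probability that a random subspace meets a polyhedral cone through the internal and external angles of its faces; see \cite{Gr,McM} and \cite[Section 6.5]{SW} for this theory. The second part lists the faces of the relevant cone and computes their angles in specially chosen orthonormal bases.

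Both parts have general treatments. The most elementary proof of the Crofton formula known to us is that of Amelunxen and Lotz \cite{AL}. They derive the Gauss--Bonnet theorem from the relations of Sommerville and Euler, prove the kinematic formula, and combine the two. Integral formulas for the angles of large classes of cones are due to Kabluchko and Schange \cite{KS} and to Schange \cite{Sch}.

Here the whole first part is replaced by two short lemmas about one random linear program. No list of faces is needed, the Gaussian probabilities that appear take a few lines each, and one calculation covers both the binary and the box case. Apart from basic probability and Fourier analysis, we use two textbook facts about a nonempty polyhedron $P=\{w: Bw=b,\ Gw\le 0\}$ and a vector $c$ \cite[Chapters 7 and 8]{Schr}.
\begin{itemize}
\item[(F1)] The function $c^Tw$ attains a maximum on $P$ if and only if it is nonpositive on the recession cone $\{w: Bw=0,\ Gw\le0\}$.
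\item[(F2)] A point $w\in P$ is a maximizer if and only if $c$ is a linear combination of the rows of $B$ plus a nonnegative combination of those rows of $G$ that are orthogonal to $w$.
\end{itemize}

The closest earlier idea is due to Amelunxen and B\"urgisser \cite[Theorem 1.3]{AB}. They deduce from the kinematic formula that the probability that a Gaussian conic program has a solution is a conic intrinsic volume. We prove the case we need directly (Lemma~\ref{lem:tight}) and run the deduction in the opposite direction. To our knowledge this order of argument is new, but its ingredients have precedents. Identity \eqref{eq:half} below is equivalent to a formula in \cite[Corollary 3.7]{GKZ}, whose version for orthogonal projections is attributed there to Glasauer. Symmetry arguments for random linear programs go back at least to \cite{AdB}. Rotating a subspace and its orthogonal complement separately is a standard device of integral geometry. The Gaussian evaluation of angles is classical \cite{Ru}, and sums of half-normal variables are used for it in \cite{DT,StReg,StFin}. The proof invokes none of these results.

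Section~\ref{sec:bin} contains the argument and ends with the binary formula. Section~\ref{sec:box} reads off the box formula and explains the correction to its printed form.

\section{Binary $\ell_1$}
\label{sec:bin}

Until Theorem~\ref{thm:bin} we let $\tilde x\in[0,1]^n$ be arbitrary, since this costs nothing. Put
\[
I=\{j:\tilde x_j=1\},\qquad J=\{j:\tilde x_j=0\},\qquad \kappa=|I|,\qquad d=n-|I|-|J| .
\]
The binary case is $d=0$. Let $u_0=\one$ be the all-ones vector, let $u_j=e_j$ for $j\in I$, and let $u_j=-e_j$ for $j\in J$. With $T=\{0\}\cup I\cup J$, define
\[
C=\{w\in\R^n:\ u_j^Tw\le0\ \text{ for all } j\in T\}.
\]
Any $n$ or fewer of the vectors $u_j$ are linearly independent.

On the cube $\|x\|_1=\one^Tx$. So $w\in C$ exactly when, for small $\varepsilon>0$, the point $\tilde x+\varepsilon w$ lies in the cube and has no larger norm than $\tilde x$. By convexity, recovery fails exactly when $C\cap\ker A\ne\{0\}$. This is the null space criterion used in \cite{StISIT,StFin}.

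Let $a_1,a_2,\dots$ be independent standard normal vectors in $\R^n$, the first $m$ of which are the rows of $A$. For $l\ge0$ put
\[
C_l=\{w\in C:\ a_1^Tw=\dots=a_l^Tw=0\},\qquad N_l=\{C_l\ne\{0\}\},\qquad p_l=\PP(N_l).
\]
Then $p_{err}=p_m$ and $p_n=p_{n+1}=0$. We also use the events
\[
D_l=\{\one^Tw<0\text{ for some }w\in C_l\},\qquad
Q_l^{\pm}=\{a_l^Tw=\pm1\text{ for some }w\in C_{l-1}\}.
\]

\begin{lemma}[Adding one equation]\label{lem:row}
For every $l\ge1$, up to events of probability zero,
\[
Q_l^+\cup Q_l^-=N_{l-1}\qquad\text{and}\qquad Q_l^+\cap Q_l^-=N_l=D_l .
\]
\end{lemma}

\begin{proof}
Condition on $a_1,\dots,a_{l-1}$. The first identity holds because $a_l$ is almost surely not orthogonal to a given nonzero vector of $C_{l-1}$. For the second we prove $D_l\subseteq N_l\subseteq Q_l^+\cap Q_l^-\subseteq D_l$. The first inclusion is trivial.

The event $Q_l^+$ fails exactly when $a_l$ lies in the convex set $K=\{a: a^Tw\le0\text{ for all }w\in C_{l-1}\}$. If moreover $0\ne w\in C_l$, then $a_l+\varepsilon w\notin K$ for every $\varepsilon>0$. So $a_l$ is on the boundary of $K$, which has measure zero. The same argument applies to $Q_l^-$ and $-a_l$. This proves the second inclusion.

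For the third we may assume by induction that $N_{l-1}=D_{l-1}$. The induction starts because $-\tilde x\in C$ has negative sum if $\tilde x\neq0$, while $C=\{0\}$ if $\tilde x=0$. Thus on $Q_l^+\cap Q_l^-$ there is $v\in C_{l-1}$ with $\one^Tv<0$. There is also $w\in C_{l-1}$ with $a_l^Tw=-a_l^Tv$, since $a_l^Tw$ takes every real value on this cone. Then $v+w\in C_l$ and $\one^T(v+w)<0$.
\end{proof}

In particular ties do not matter: when $\tilde x$ is not the unique solution of \eqref{eq:l1}, it is almost surely not a solution at all.

Replacing $a_l$ by $-a_l$ exchanges $Q_l^+$ and $Q_l^-$. Hence Lemma~\ref{lem:row} and inclusion--exclusion give
\begin{equation}\label{eq:half}
2\,\PP(Q_l^+)=p_{l-1}+p_l .
\end{equation}
For $1\le l\le n$ consider the auxiliary linear program
\begin{equation}\label{eq:aux}
\max\ a_{l+1}^Tw\qquad\text{subject to}\qquad w\in C,\quad a_1^Tw=\dots=a_{l-1}^Tw=0,\quad a_l^Tw=1 .
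\end{equation}
It is feasible exactly on $Q_l^+$, and its recession cone is then $C_l$. By (F1) it has a maximizer exactly on $Q_l^+\setminus Q_{l+1}^+$. Since $Q_{l+1}^+\subseteq N_l\subseteq Q_l^+$ almost surely, \eqref{eq:half} yields
\begin{equation}\label{eq:first}
\PP\big(\text{\eqref{eq:aux} has a maximizer}\big)=\PP(Q_l^+)-\PP(Q_{l+1}^+)=\frac{p_{l-1}-p_{l+1}}{2}.
\end{equation}

We now compute this probability a second time. For $S\subseteq T$ let
\[
W_S=\{w\in\R^n: u_j^Tw=0\text{ for all }j\in S\},\qquad K_S=\pos\{u_j:j\in S\}\subseteq W_S^\perp ,
\]
where $\pos$ denotes the set of nonnegative combinations and $K_\emptyset=\{0\}$. Split a standard normal vector $g\in\R^n$ as $g=g'+g''$ with $g'\in W_S$ and $g''\in W_S^\perp$. Define the \emph{internal} and \emph{external angles} of $S$ by
\[
\phiint(S)=\PP(g'\in C),\qquad \phiext(S)=\PP(g''\in K_S).
\]

\begin{lemma}[Summing over tight sets]\label{lem:tight}
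For $1\le l\le n$,
\[
\PP\big(\text{\eqref{eq:aux} has a maximizer}\big)=\sum_{S\subseteq T,\ |S|=n-l}\phiint(S)\,\phiext(S).
\]
\end{lemma}

\begin{proof}
Call $\{j\in T:u_j^Tw=0\}$ the tight set of $w$. By (F2), a feasible $w$ with tight set $S$ is a maximizer if and only if
\begin{equation}\label{eq:kkt}
a_{l+1}\in\spn\{a_1,\dots,a_l\}+K_S .
\end{equation}
If $|S|<n-l$, then \eqref{eq:kkt} puts $a_{l+1}$ in a proper subspace that is independent of it. If $|S|>n-l$, then $\dim W_S\le l-1$, yet the nonzero vector $w\in W_S$ is orthogonal to $a_1,\dots,a_{l-1}$. For each fixed $S$ these events have probability zero. So almost surely every maximizer has exactly $n-l$ tight constraints. If two maximizers have tight sets $S$ and $S'$, their midpoint is a maximizer with tight set $S\cap S'$, and hence $S=S'$. The required probability is therefore the sum, over $|S|=n-l$, of the probabilities of the events
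\[
E_S=\{\text{some maximizer has tight set }S\}.
\]

Fix such an $S$. Then $\dim W_S=l$, and almost surely the projections of $a_1,\dots,a_l$ onto $W_S$ form a basis of $W_S$. So exactly one $w\in W_S$ satisfies the $l$ equations in \eqref{eq:aux}, and exactly one $z\in W_S^\perp$ belongs to $a_{l+1}+\spn\{a_1,\dots,a_l\}$. By \eqref{eq:kkt},
\begin{equation}\label{eq:ES}
E_S=\{u_j^Tw<0\text{ for all }j\in T\setminus S\}\cap\{z\in K_S\}.
\end{equation}
Here $w\ne0$, and almost surely $z\ne0$ unless $l=n$. For $l=n$ we have $z=g''=0$, and the condition on $z$ is void.

Let $U$ act on $W_S$ and on $W_S^\perp$ by two independent uniformly distributed orthogonal maps, independent also of the $a_j$. Replacing every $a_j$ by $Ua_j$ preserves their joint law and turns $(w,z)$ into $(Uw,Uz)$. Hence the directions of $w$ and $z$ are independent and uniform in their subspaces, just like those of $g'$ and $g''$. The conditions in \eqref{eq:ES} involve only directions, so we may replace $(w,z)$ by $(g',g'')$. Finally, for $j\in T\setminus S$ we have $u_j\notin W_S^\perp$ by linear independence, so $u_j^Tg'\neq0$ almost surely. Thus $\PP(E_S)=\phiint(S)\phiext(S)$.
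\end{proof}

Put $L=\{m+1,m+3,\dots\}\cap\{1,\dots,n\}$. The sum of \eqref{eq:first} over $l\in L$ telescopes to $p_m/2$, because $p_n=p_{n+1}=0$. Therefore
\begin{equation}\label{eq:sum}
p_{err}=2\sum_{l\in L}\ \sum_{S\subseteq T,\ |S|=n-l}\phiint(S)\,\phiext(S).
\end{equation}
This is the instance of the Crofton formula that \cite{StFin} takes as its starting point.

It remains to evaluate the terms. Say that $S$ is of \emph{type 1} if $0\in S$ and of \emph{type 2} otherwise. Put
\[
R=\{1,\dots,n\}\setminus S,\qquad r=|R|,\qquad h=|S\cap I| .
\]
For $|S|=n-l$ we have $r=l+1$ in type 1 and $r=l$ in type 2. In both types $|S\cap J|=n-r-h$. So the number of sets of a given type with given $r$ and $h$ is
\begin{equation}\label{eq:count}
c(r,h)=\binom{\kappa}{h}\binom{n-d-\kappa}{n-r-h},\qquad \max(0,\kappa+d-r)\le h\le\min(\kappa,n-r),
\end{equation}
and there are none for other $h$. In type 2, $W_S$ is the coordinate space $\R^R$. In type 1, it is the hyperplane of $\R^R$ on which the coordinates sum to zero.

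\subsection{Internal angles}

Let $\varphi$ be the standard normal density. For $j\in R$ let $f_j$ be $\varphi$ times the indicator of the range allowed for $-w_j$ by the sign constraints of $C$. This range is $[0,\infty)$ for the $\kappa-h$ indices in $R\cap I$, it is $(-\infty,0]$ for the $r-d-\kappa+h$ indices in $R\cap J$, and it is $\R$ for the other $d$ indices. Let $f$ be the convolution of these $r$ functions. With $\erfi(t)=-\ii\erf(\ii t)$, completing the square gives
\[
\int_0^\infty e^{\pm\ii ts}\varphi(s)\,ds=\tfrac12e^{-t^2/2}\big(1\pm\ii\erfi(t/\sqrt2)\big).
\]
Hence the Fourier transform $\int e^{\ii ts}f(s)\,ds$ equals
\begin{equation}\label{eq:psi}
\psi_{r,h}(t)=\frac{e^{-rt^2/2}}{2^{r-d}}\Big(1+\ii\erfi\frac{t}{\sqrt2}\Big)^{\kappa-h}\Big(1-\ii\erfi\frac{t}{\sqrt2}\Big)^{r-d-\kappa+h}.
\end{equation}

\paragraph{Type 1.} The density of $g'$ on $W_S$ is $\sqrt{2\pi}\prod_{j\in R}\varphi(w_j)$. If $W_S$ is parametrized by $r-1$ of the coordinates, its surface element is $\sqrt r$ times Lebesgue measure. Integrating over the allowed signs gives $\sqrt{2\pi r}\,f(0)$, by the definition of convolution. Since $r\ge2$, the function $f$ is a convolution of two functions in $L^1\cap L^2$, so it is continuous and its transform is integrable. By Fourier inversion, $\phiint(S)$ equals
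\begin{equation}\label{eq:int1}
\phiint^{(1)}(r,h)=\sqrt{\frac{r}{2\pi}}\int_{-\infty}^{\infty}\psi_{r,h}(t)\,dt .
\end{equation}

\paragraph{Type 2.} Now $g'\in C$ means that the $g_j$, $j\in R$, have the allowed signs and that $-\sum_{j\in R}g_j\ge0$. This has probability $\int_0^\infty f(s)\,ds$. By Parseval's identity for $f$ and the indicator of $[0,b]$, $\phiint(S)$ equals
\begin{equation}\label{eq:int2}
\phiint^{(2)}(r,h)=\lim_{b\to\infty}\frac1{2\pi}\int_{-\infty}^{\infty}\psi_{r,h}(t)\,\frac{1-e^{-\ii tb}}{\ii t}\,dt .
\end{equation}

\subsection{External angles}

\paragraph{Type 1.} Let $\bar g$ be the mean of the $g_j$, $j\in R$. Then $g'_j=g_j-\bar g$ on $R$ and $g'_j=0$ elsewhere, so
\[
g''=\bar g\,u_0+\sum_{j\in S\cap I}(g_j-\bar g)\,u_j+\sum_{j\in S\cap J}(\bar g-g_j)\,u_j .
\]
This vector lies in $K_S$ exactly when all the displayed coefficients are nonnegative. The variable $s=\sqrt r\,\bar g$ is standard normal and independent of the $g_j$, $j\notin R$. Conditioning on it shows that $\phiext(S)$ equals
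\begin{equation}\label{eq:ext1}
\phiext^{(1)}(r,h)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-s^2/2}\Big(\frac12\erfc\frac{s}{\sqrt{2r}}\Big)^{h}\Big(\frac12\erfc\frac{-s}{\sqrt{2r}}\Big)^{n-r-h}ds .
\end{equation}

\paragraph{Type 2.} Here $K_S$ is an orthant of $W_S^\perp=\R^S$, so
\begin{equation}\label{eq:ext2}
\phiext(S)=2^{-(n-r)} .
\end{equation}

Every term of \eqref{eq:sum} is now known, and we can state the binary result.

\begin{theorem}[Error probability of binary $\ell_1$; {\cite[Theorem 2]{StFin}}]\label{thm:bin}
Let the $m\times n$ matrix $A$ have independent standard normal entries, or a uniformly distributed null space of codimension $m$. Let $\tilde x$ be binary $k$-sparse. Then
\begin{multline*}
p_{err}=2\sum_{l\in L}\Bigg(\sum_{l_1=\max(0,k-l-1)}^{\min(k-1,n-l-1)}c(l+1,l_1)\,\phiint^{(1)}(l+1,l_1)\,\phiext^{(1)}(l+1,l_1)\\
+\sum_{l_2=\max(0,k-l)}^{\min(k-1,n-l)}c(l,l_2)\,\phiint^{(2)}(l,l_2)\,2^{-(n-l)}\Bigg),
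\end{multline*}
where $L=\{m+1,m+3,\dots\}\cap\{1,\dots,n\}$ and the terms are given by \eqref{eq:count}--\eqref{eq:ext1} with $\kappa=k$ and $d=0$.
\end{theorem}

\begin{proof}
Insert \eqref{eq:count}--\eqref{eq:ext2} into \eqref{eq:sum}, writing $h=l_1$ in type 1 and $h=l_2$ in type 2. The terms with $h=k$ may be dropped. Indeed, for them $R\subseteq J$, so a vector of $C\cap W_S$ is nonnegative and has nonpositive sum. Thus $C\cap W_S=\{0\}$ and $\phiint(S)=0$.
\end{proof}

This agrees term by term with \cite{StFin} once three misprints there are corrected. The prefactor in \eqref{eq:ext1} is printed as $(2\pi)^{-l/2}$. The type 2 internal angle is printed with $l_1$ in place of $l_2$. The integral representation of $\erfi$ is printed with $e^{z^2/2}$ in place of $e^{z^2}$. The extra limit taken there around $t=0$ in \eqref{eq:int2} changes nothing, since the integral converges absolutely.

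\subsection{An exact check -- binary $\ell_1$}

Take $\tilde x=\one$, so that $C$ is the negative orthant. The type 1 terms vanish, and each of the $\binom nl$ type 2 terms equals $2^{-n}$. Hence $p_{err}=2^{1-n}\sum_{l\in L}\binom nl=2^{1-n}\sum_{j\ge m}\binom{n-1}{j}$. As it should be, this is Wendel's probability \cite{We} that the convex hull of the columns of $A$ contains the origin.

\section{Box $\ell_1$}
\label{sec:box}

The angles were computed for all $\kappa$ and $d$, so the box case needs no further work.

\begin{theorem}[Error probability of box $\ell_1$; {\cite[Theorem 4]{StFin}}, with corrected limits]\label{thm:box}
Let $A$ and $L$ be as in Theorem~\ref{thm:bin}. Let $\tilde x$ be box-constrained $k$-sparse with $k_\mu$ entries equal to one, where $0\le k_\mu\le n-k$. Then
\begin{multline*}
p_{err}=2\sum_{l\in L}\Bigg(\sum_{l_1=\max(0,k+k_\mu-l-1)}^{\min(k_\mu,n-l-1)}c(l+1,l_1)\,\phiint^{(1)}(l+1,l_1)\,\phiext^{(1)}(l+1,l_1)\\
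+\sum_{l_2=\max(0,k+k_\mu-l)}^{\min(k_\mu,n-l)}c(l,l_2)\,\phiint^{(2)}(l,l_2)\,2^{-(n-l)}\Bigg),
\end{multline*}
where the terms are given by \eqref{eq:count}--\eqref{eq:ext1} with $\kappa=k_\mu$ and $d=k$.
\end{theorem}

\begin{proof}
Insert \eqref{eq:count}--\eqref{eq:ext2} into \eqref{eq:sum}.
\end{proof}

In \cite{StFin} the two upper limits are printed with $k_\mu-1$ in place of $k_\mu$, as in the binary case. For $k\ge1$, however, the terms with $h=k_\mu$ cannot be dropped. In that case $|T|\le n$, so all the $u_j$ are linearly independent. Then $C\cap W_S$ and $K_S$ have nonempty interiors in $W_S$ and $W_S^\perp$, and every term of \eqref{eq:sum} is positive. The printed sum is therefore too small whenever such a term occurs, for example when $k\le m+1\le n-k_\mu$. The sum over all faces from which \cite{StFin} starts does contain these terms. They are lost only when the faces are listed.

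\subsection{An exact check -- box $\ell_1$}

Take $n=3$, $m=1$ and $\tilde x=(1,\frac12,0)$, so that $k=k_\mu=1$. The cone $C$ is generated by $(0,-1,0)$, $(0,-1,1)$ and $(-1,1,0)$. The single row $(\alpha_1,\alpha_2,\alpha_3)$ of $A$ recovers $\tilde x$ exactly when its inner products with these three vectors have the same strict sign. Up to an overall sign this says that $\alpha_1>\alpha_2>\alpha_3$ and $\alpha_2>0$. Hence $p_{err}=1-2\cdot\frac16\cdot\frac12=\frac56$.

In \eqref{eq:sum} only $S=\{0\},\{3\},\{1\}$ occur. Each has external angle $\frac12$. The wedges $C\cap W_S$ have openings $\frac{2\pi}3$, $\frac{3\pi}4$ and $\frac\pi4$, so Theorem~\ref{thm:box} gives $\frac13+\frac38+\frac18=\frac56$. The printed limits omit $S=\{1\}$ and give $\frac{17}{24}$.

\section{Conclusion}

The exact error probabilities of binary and box $\ell_1$ both come from computing in two ways the probability that the program \eqref{eq:aux} has a maximizer. The factor $2$ and the steps of two in the summation, usually obtained from the Gauss--Bonnet theorem, arise here from inclusion--exclusion for the two events $Q_l^\pm$. The products of internal and external angles, usually obtained from the kinematic formula, arise because primal and dual feasibility of a fixed set of tight constraints are independent events. We have not revisited the asymptotic consequences of the formulas, for which see \cite{StFin,StAsym}.

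\begin{thebibliography}{99}

\bibitem{AdB} I.~Adler and S.~E. Berenguer. Random linear programs. Report ORC 81-4, Operations Research Center, University of California, Berkeley, 1981.

\bibitem{AB} D.~Amelunxen and P.~B\"urgisser. Intrinsic volumes of symmetric cones. arXiv:1205.1863, 2012.

\bibitem{AL} D.~Amelunxen and M.~Lotz. Intrinsic volumes of polyhedral cones: a combinatorial perspective. \emph{Discrete Comput. Geom.} 58 (2017). arXiv:1512.06033.

\bibitem{DT} D.~L. Donoho and J.~Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005).

\bibitem{GKZ} F.~G\"otze, Z.~Kabluchko and D.~Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184, 2019.

\bibitem{Gr} B.~Gr\"unbaum. Grassmann angles of convex polytopes. \emph{Acta Math.} 121 (1968).

\bibitem{KS} Z.~Kabluchko and P.~Schange. Angles of orthocentric simplices. arXiv:2505.05048, 2025.

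\bibitem{McM} P.~McMullen. Non-linear angle-sum relations for polyhedral cones and polytopes. \emph{Math. Proc. Cambridge Philos. Soc.} 78 (1975).

\bibitem{Ru} H.~Ruben. On the geometrical moments of skew-regular simplices in hyperspherical space, with some applications in geometry and mathematical statistics. \emph{Acta Math.} 103 (1960).

\bibitem{Sch} P.~Schange. Solid-angle formulas for simplicial cones and random shifted sections of polytopes. arXiv:2610.28084, 2026.

\bibitem{SW} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{Schr} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{StISIT} M.~Stojnic. Recovery thresholds for $\ell_1$ optimization in binary compressed sensing. \emph{Proc. IEEE International Symposium on Information Theory}, 2010.

\bibitem{StReg} M.~Stojnic. Random linear systems with sparse solutions -- finite dimensions. arXiv:1612.06344, 2016.

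\bibitem{StAsym} M.~Stojnic. Box constrained $\ell_1$ optimization in random linear systems -- asymptotics. arXiv:1612.06835, 2016.

\bibitem{StFin} M.~Stojnic. Box constrained $\ell_1$ optimization in random linear systems -- finite dimensions. arXiv:1612.06839, 2016.

\bibitem{We} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.} 11 (1962).

\end{thebibliography}

\end{document}
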